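\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\def\ep{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Exact Exponential Error Rates for Randomized Pivots from Small and Big Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The randomized pivots of Cs\"org\H{o} and Nasari are $t$-type statistics built from $n$ observations and multinomial weights of total size $m$. Their main theorem bounds the probability of drawing weights for which the conditional law of a pivot is farther than $\delta$ from the normal law. The resulting order is at best $1/n$. We find the exact asymptotics of the logarithm of this probability, assuming only a finite variance and letting $m$ grow at any rate. The speed is of order $\sqrt m\log(1+n/\sqrt m)$, and the rate function changes form when $m$ is of order $n^2$. Under a third moment we prove a finite sample inequality with an exponent of optimal order. For skewed data we also find the exact exponent for every $\delta\to0$ of larger order than $\min(m,n)^{-1/2}$.
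\end{abstract}

\section{Introduction}
In this paper we ask how often a single draw of random weights spoils the normal approximation for a randomized pivot. We answer the question on the exponential scale, both for samples that are re-weighted in full and for big data sets that are only sub-sampled.

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with mean $\mu$ and variance $0<\sigma^2<\infty$. For $n\ge2$ and $m=m_n\ge1$, let $w=(w_1,\ldots,w_n)$ be a multinomial$(m;1/n,\ldots,1/n)$ vector independent of the data. Put
\[
y_i:=\frac{w_i-m/n}{\sqrt m},\qquad
\bar X_n:=\frac1n\sum_{i=1}^nX_i,\qquad
\bar X_{m,n}:=\frac1m\sum_{i=1}^nw_iX_i,
\]
\[
S_n^2:=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad
S_{m,n}^2:=\frac1m\sum_{i=1}^nw_i(X_i-\bar X_{m,n})^2 .
\]
With $\|\cdot\|_q$ denoting the $\ell^q$ norm, the pivots of Cs\"org\H{o} and Nasari \cite{CN} for $\bar X_n$ and for $\mu$ are
\begin{equation}
T^{(1)}_{m,n}:=\frac{\sum_iy_iX_i}{S_n\|y\|_2},\qquad
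G^{(1)}_{m,n}:=\frac{\sum_i|y_i|(X_i-\mu)}{S_n\|y\|_2},
\end{equation}
together with $T^{(2)}_{m,n}$ and $G^{(2)}_{m,n}$, in which $S_{m,n}$ replaces $S_n$. We set a pivot equal to $0$ when its denominator vanishes. If $H_{m,n}$ is any one of the four, its conditional error is
\begin{equation}
\Delta=\Delta_{m,n}:=\sup_{t\in\mathbb R}\big|P_{X|w}(H_{m,n}\le t)-\Phi(t)\big| .
\end{equation}

Theorem 2.1 of \cite{CN} is an upper bound for $P_w(\Delta>\delta)$. For fixed $\delta$, Corollary 2.1 there states the order $O(\max\{m/n^2,1/m\})$ for $T^{(1)}_{m,n}$ and $G^{(1)}_{m,n}$, when $E|X|^3<\infty$ and $m=o(n^2)$. For the other two pivots it has the further term $n/m^2$, and requires $EX^4<\infty$ and $n=o(m^2)$. These bounds are smallest at $m=n$, where they are of order $1/n$. The underlying conditional central limit theorem (CLT) for $T^{(1)}_{m,n}$ is due to Cs\"org\H{o} \emph{et al.} \cite{CMN}.

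The closest results that we know on the exponential scale concern non-Studentized sums whose coefficients are uniform on the unit sphere. Upper bounds in that model are due to Bobkov \cite{Bob} and Klartag and Sodin \cite{KS}. A large deviation principle for the conditional law was proved by Johnston \emph{et al.} \cite{JKP} for uniform and Rademacher data, and by Kabluchko and Prochno \cite{KP} for symmetric data with all moments finite. From \cite{JKP,KP} we take the description of a bad coefficient vector by a few large coordinates and a Gaussian remainder. The principle that one large summand causes a subexponential deviation goes back to Nagaev \cite{Nag}. Our treatment of Studentization uses the concentration method of Chen and Shao \cite{CS}. For equal coefficients, a third moment Berry--Esseen bound was obtained by Bentkus and G\"otze \cite{BG}.

The paper is arranged as follows. Section \ref{rates} gives the exact exponent of $P_w(\Delta>\delta)$ for fixed $\delta$ (Theorem \ref{LD}), a finite sample inequality (Theorem \ref{FS}), and the exact exponent for vanishing $\delta$ (Theorem \ref{MD}). Each result covers all four pivots, and none requires symmetry or smoothness of the law of $X$. Section \ref{CI} interprets them for confidence bounds. The theorems are proved in Section \ref{proofs}, using lemmas whose proofs are in Appendices 1 and 2.

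Throughout, $P_w$ is the law of the weights and $P_{X|w}$ is conditional probability given the weights. The variable $Z$ is standard normal, independent of everything else, with distribution function $\Phi$. We write $N:=\min(m,n)$ and $d(V):=\sup_t|P(V\le t)-\Phi(t)|$. The positive constants $c,C$ may change from line to line.

\section{Exact rates in the conditional CLT's for $G^{(i)}_{m,n}$ and $T^{(i)}_{m,n}$, $i=1,2$}\label{rates}
Let $h(z):=(1+z)\log(1+z)-z$ for $z\ge-1$, and $h(z):=\infty$ for $z<-1$. The exponential cost of one weight with $y_i\approx x$ is
\begin{equation}
\psi(x)=\psi_{m,n}(x):=\frac mn\,h\Big(\frac{nx}{\sqrt m}\Big).
\end{equation}
Since $2z/(2+z)\le\log(1+z)\le z$ for $z\ge0$, we have
\begin{equation}\label{psi0}
\tfrac12\,x\sqrt m\,\log\Big(1+\frac{nx}{\sqrt m}\Big)\le\psi(x)\le x\sqrt m\,\log\Big(1+\frac{nx}{\sqrt m}\Big),\qquad x\ge0 .
\end{equation}
For a finite real sequence $x=(x_j)$ and $s\ge0$, not both zero, put
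\begin{equation}\label{D}
D(x,s):=d\bigg(\frac{\sum_jx_j(X_j-\mu)/\sigma+\sqrt s\,Z}{\sqrt{\|x\|_2^2+s}}\bigg).
\end{equation}
\emph{When the pivot is $G^{(1)}_{m,n}$ or $G^{(2)}_{m,n}$, each $x_j$ on the right of (\ref{D}) is replaced by $|x_j|$.} The infima below run over sequences of all finite lengths, and $\inf\emptyset=\infty$.

\begin{thm}\label{LD}
Assume only that $0<\sigma^2<\infty$. Fix $\delta>0$ and let $m,n\to\infty$.

\noindent(A) If $m=o(n^2)$, then
\[
\frac{\log P_w(\Delta>\delta)}{\sqrt m\,\log(n/\sqrt m)}\to-I_0(\delta),
\]
where $I_0(\delta):=\inf\{\sum_jx_j:\ \text{all }x_j\ge0,\ D(x,1)>\delta\}$.

\noindent(B) If $\sqrt m/n\to\theta\in(0,\infty)$, then $n^{-1}\log P_w(\Delta>\delta)\to-I_\theta(\delta)$, where
\[
I_\theta(\delta):=\inf\Big\{\theta^2\sum_jh\Big(\frac{x_j}\theta\Big)+\frac{s-1-\log s}2:\ 0<s\le1,\ D(x,s)>\delta\Big\}.
\]
(C) If $n^2=o(m)$, then $n^{-1}\log P_w(\Delta>\delta)\to-I_\infty(\delta)$, where
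\[
I_\infty(\delta):=\inf\big\{\tfrac12\log(1+\|x\|_2^2):\ D(x,1)>\delta\big\}.
\]
The three rates are strictly positive. They are finite whenever $\delta<d((X-\mu)/\sigma)$, and hence for all small $\delta$ unless $X$ is normal.
\end{thm}

\begin{remark}
The rate $I_0$ is the same for all four pivots. With $\alpha=x/(1+\|x\|_2^2)^{1/2}$, the cost in (C) equals $-\frac12\log(1-\|\alpha\|_2^2)$, the spherical rate function of \cite{JKP,KP}. Below $m\asymp n^2$ the multinomial weights have a slower speed than spherical ones, and their cost is an $\ell^1$ norm.
\end{remark}

The next result replaces the inequality of \cite[Theorem 2.1]{CN}, under the same moment condition.

\begin{thm}\label{FS}
There are absolute constants $c,C>0$ with the following property. If $\beta:=E|X-\mu|^3/\sigma^3<\infty$, then for all $n\ge2$, $m\ge1$ and $\delta\ge C\beta/\sqrt N$,
\begin{equation}\label{fs}
P_w(\Delta>\delta)\le C\exp\big\{-c\,\psi\big((\delta/\beta)^{1/3}\big)\big\}.
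\end{equation}
\end{thm}

When $\delta\to0$ the exact exponent is explicit. Let $\kappa_j$ be the $j$th cumulant of $(X-\mu)/\sigma$.

\begin{thm}\label{MD}
Let $r\ge3$ be an integer. Assume that $E|X|^r<\infty$, that $\kappa_j=0$ for $3\le j<r$, and that $\kappa_r\ne0$. Put $c_r:=|\kappa_r|\sup_t|\Phi^{(r)}(t)|/r!$. If $m,n\to\infty$ in any manner, $\delta_n\to0$ and $\delta_n\sqrt N\to\infty$, then
\begin{equation}
\log P_w(\Delta>\delta_n)\sim-\psi\big((\delta_n/c_r)^{1/r}\big).
\end{equation}
\end{thm}

For skewed data, $r=3$ and $c_3=|\kappa_3|/(6\sqrt{2\pi})$. This case shows that the exponent in (\ref{fs}) has the optimal order in $\delta$, $m$ and $n$ simultaneously. On taking $m=n$ and using $h(z)\sim z\log z$ as $z\to\infty$, we obtain the following in place of the order $1/n$.

\begin{corollary}
Let $m=n\to\infty$. If $0<\delta<d((X-\mu)/\sigma)$, then
\[
P_w(\Delta>\delta)=\exp\big\{-\big(\tfrac12I_0(\delta)+o(1)\big)\sqrt n\,\log n\big\}.
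\]
If $E|X|^3<\infty$, $\kappa_3\neq0$ and $0<\alpha<1/2$, then
\[
\log P_w(\Delta>n^{-\alpha})\sim-\Big(\frac12-\frac\alpha3\Big)\Big(\frac{6\sqrt{2\pi}}{|\kappa_3|}\Big)^{1/3}n^{1/2-\alpha/3}\log n .
\]
\end{corollary}

An almost sure form of the conditional CLT for $T^{(1)}_{m,n}$ was asked for in \cite[Remark 2.2]{CMN}. It holds for all four pivots.

\begin{corollary}\label{as}
Let $m_n\to\infty$ at any rate, and let the weight vectors for different $n$ have any joint law. Then $\Delta_{m_n,n}\to0$ almost surely. If $\beta<\infty$, then $\limsup_n\sqrt N\,\Delta_{m_n,n}\le C\beta$ almost surely, with an absolute constant $C$.
\end{corollary}

\begin{remark}
The lower limit on $\delta$ in Theorem \ref{FS} cannot in general be lowered in order. Take $m=n$ and $X=\pm1$ with equal probabilities. With $P_w$-probability tending to one, $\|y\|_2^2\le2$ and the number $n_0$ of zero weights is at least $n/4$. For such weights, $\sum_{w_i\ge1}(w_i-1)X_i$ has the parity of $n_0$, and its modulus is at most $2\sqrt n$ with probability at least $1/2$. By the de Moivre--Laplace local theorem it equals $\sum_{w_i=0}X_i$ with probability at least $c/\sqrt n$. By symmetry, each of the four pivots then has an atom of this size at $0$. In particular, the order $1/n$ in \cite{CN} bounds a $P_w$-probability and is not a rate for the Kolmogorov distance itself.
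\end{remark}

\section{Confidence bounds for means and distribution functions of small and big data sets}\label{CI}
Let $\Phi(z_\alpha)=1-\alpha$. Inverting $H_{m,n}\le z_\alpha$ gives a one sided confidence bound, for $\mu$ in the case of $G^{(i)}_{m,n}$ and for $\bar X_n$ in the case of $T^{(i)}_{m,n}$. The largest conditional coverage error of these bounds, over all $\alpha$, is exactly $\Delta$. Thus Section \ref{rates} gives the risk that weights which are generated once and then kept produce a coverage error above $\delta$ at some level.

For a big data set, the bound based on $T^{(2)}_{m,n}$ uses only the observations with $w_i>0$. The rate in \cite{CN} for this pivot needs $m/\sqrt n\to\infty$ and four moments. By Theorem \ref{LD}, any $m\to\infty$ and two moments suffice, and the risk is then smaller than every power of $1/n$. For instance, if $m\sim n^{a}$ with $0<a<1$ and $I_0(\delta)<\infty$, its logarithm is asymptotic to $-(1-a/2)I_0(\delta)\,n^{a/2}\log n$.

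For a distribution function $F$ at a point $x$ with $0<F(x)=p<1$, one applies the results to $\one(X_i\le x)$. Theorem \ref{MD} then holds with $r=3$ and $\kappa_3=(1-2p)/\sqrt{p(1-p)}$ if $p\ne1/2$, and with $r=4$ and $\kappa_4=-2$ if $p=1/2$.

\section{Proofs}\label{proofs}
Since $\sum_iy_i=0$, we may assume that $\mu=0$ and $\sigma=1$. We drop the subscripts on $P$ and put $\lambda:=m/n$. For $y\neq0$, each pivot has the form $W/S$, where
\begin{equation}\label{WS}
W=\sum_ia_iX_i,\qquad S^2=\sum_ip_iX_i^2-\Big(\sum_ip_iX_i\Big)^2 .
\end{equation}
Here $a_i$ is $y_i/\|y\|_2$ or $|y_i|/\|y\|_2$, and $p_i$ is $1/n$ or $w_i/m=1/n+y_i/\sqrt m$. In all cases
\begin{equation}\label{p}
\|p\|_2^2\le(1+\|y\|_2^2)/N,\qquad \|p\|_\infty\le1/n+\|y\|_\infty/\sqrt m .
\end{equation}

The function $h$ is convex, and $h(z)/z^2=\int_0^1(1-t)(1+tz)^{-1}dt$ is decreasing. Hence, for $x,t\ge0$,
\begin{equation}\label{psi1}
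\psi(-x)\ge\psi(x),\qquad \min(t,t^2)\psi(x)\le\psi(tx)\le\max(t,t^2)\psi(x).
\end{equation}
From (\ref{psi0}) and $\log(1+t)\ge t/(1+t)$ we get $2\psi(x)\ge z^2/(1+z)$ with $z=|x|\sqrt N$. Therefore
\begin{equation}\label{psi2}
|x|\sqrt N\le1+2\psi(x).
\end{equation}
If $m\le n$, then (\ref{psi0}) gives $\psi(N^{-1/6})\ge\frac16m^{1/3}\log n$. Using (\ref{psi2}) for $m>n$, we obtain
\begin{equation}\label{psi3}
\psi(N^{-1/6})/\log n\to\infty\qquad\text{as }m,n\to\infty .
\end{equation}
Put $\nu:=N\log(en/N)\le n$. By (\ref{psi0}), $\psi(1)/\nu$ is at most $(1+\log\sqrt m)/\sqrt m$ if $m\le n$, and at most $(\sqrt m/n)\log(1+n/\sqrt m)$ otherwise. Thus
\begin{equation}\label{nu}
\psi(1)\le\nu\ \text{ always},\qquad \psi(1)=o(\nu)\ \text{ in case (A)}.
\end{equation}

Realize $w$ as the counts of the first $m$ terms of a sequence of independent uniform draws from $\{1,\ldots,n\}$. Let $M$ be an independent Poisson$(m)$ variable, and let $\pi_1,\ldots,\pi_n$ be the counts of the first $M$ draws. These are independent Poisson$(\lambda)$ variables. Put $\xi_i:=(\pi_i-\lambda)/\sqrt m$. Then
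\begin{equation}\label{mom}
E\xi_i=0,\qquad E\xi_i^2=1/n,\qquad E\xi_i^4\le4/(nN),
\end{equation}
and Chernoff's bound reads
\begin{equation}\label{cher}
P(\xi_i\ge x)\le e^{-\psi(x)},\qquad P(\xi_i\le-x)\le e^{-\psi(-x)},\qquad x\ge0.
\end{equation}

We use five lemmas. The first two concern the weights and are proved in Appendix 1.

\begin{lemma}\label{coup}
(i) There is an event $\Omega_0$, independent of $w$ and of probability at least an absolute constant $c>0$, on which $M\le2m$ and $\|y-\xi\|_2\le2N^{-1/4}$.

(ii) With $\Sigma:=\sum_i\xi_i$,
\[
E\big(\|y-\xi\|_2^2\,\big|\,\xi\big)\le|\Sigma|N^{-1/2}+2\Sigma^2(1+\|\xi\|_2^2)/N .
\]

(iii) If $-\sqrt m/n<x\le L$, where $L>0$, and $\mathcal I=[x,x+N^{-1/2}]$, then
\[
P(\xi_1\in\mathcal I)\ge c(L)N^{-1/2}\exp(-\max\nolimits_{\mathcal I}\psi).
\]
\end{lemma}

\begin{lemma}\label{tails}
For $0<\ep<1$ there are $K\ge1$ and $c,C>0$, depending only on $\ep$, such that for all $m,n$:

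(i) $P(\|y\|_q>u)\le Ce^{-(1-\ep)\psi(u)}$ for $q\in\{2,3\}$ and $u\ge KN^{1/q-1/2}$;

(ii) $P\big(\sum_iy_i^2\one(|y_i|\le KN^{-1/2})<1-\ep\big)\le Ce^{-c\nu}$.
\end{lemma}

The other three concern fixed coefficients and are proved in Appendix 2.

\begin{lemma}\label{Dlem}
(i) For $x,x'$ of the same length,
\[
|D(x,s)-D(x',s')|\le4\bigg(\frac{\|x-x'\|_2^2+(\sqrt s-\sqrt{s'})^2}{\|x\|_2^2+s}\bigg)^{1/3}.
\]

(ii) $D(x,s)$ is nonincreasing in $s$. If $s'<s$ and $d_0:=D(x,s')>0$, then
\[
D(x,s)\le d_0\,\Phi\bigg(\sqrt{\frac{2(\|x\|_2^2+s)}{d_0(s-s')}}\bigg).
\]

(iii) For $\ep,s_0>0$ there is $\tau>0$, depending only on $\ep$, $s_0$ and the law of $X$, with the following property. Let $z\in\mathbb R^n$ consist of a subvector $x$ and of further coordinates of modulus at most $\tau$ whose squares sum to $s\ge s_0$. If $\|y-z\|_2\le\tau$ and $\|p\|_\infty\le\tau$, then $|\Delta-D(x,s)|\le\ep$.
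\end{lemma}

\begin{lemma}\label{stud}
In (\ref{WS}), let $a$ be a fixed unit vector with $\beta\|a\|_3^3\le1$, and let $p$ be a fixed probability vector with $\|p\|_2\le\omega$. Let $B$ be a set of indices such that $|a_i|\le\omega$ for $i\in B$ and $s:=\sum_{i\in B}a_i^2\ge b>0$. Put $V:=\sum_{i\notin B}a_iX_i+\sqrt s\,Z$. Then
\[
\sup_t|P(W/S\le t)-P(V\le t)|\le C(b)\beta\omega+\Lambda,\qquad \Lambda:=\sum_iP(|a_iX|>1).
\]
\end{lemma}

\begin{lemma}\label{exp}
Let $V=\sum_jx_jX_j+\sqrt s\,Z$, where $\|x\|_2^2+s=1$ and $s\ge b>0$. Then $d(V)\le C(b)\beta\|x\|_3^3$. Under the assumptions on $X$ in Theorem \ref{MD}, uniformly as $\|x\|_\infty\to0$,
\[
d(V)=c_r\Big|\sum_jx_j^r\Big|+o(\|x\|_r^r).
\]
\end{lemma}

\subsection*{Proof of Theorem \ref{LD}}
We treat the three cases together. In case (A) put $v:=\sqrt m\log(n/\sqrt m)$. Let $g(x):=x$ for $x\ge0$ and $g(x):=\infty$ for $x<0$, and let $\gamma(1):=0$ and $\gamma(s):=\infty$ for $s<1$. In cases (B) and (C) put $v:=n$ and $\gamma(s):=(s-1-\log s)/2$, and let $g(x)$ be $\theta^2h(x/\theta)$ and $x^2/2$, respectively.

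Then $\log n=o(v)$ by (\ref{psi3}), and $\psi(x)/v\to g(x)$ for every $x$, except possibly $x=-\theta$ in case (B). By convexity the convergence is locally uniform in the interior of $\{g<\infty\}$. Define
\[
J(x,s):=\sum_jg(x_j)+\gamma(s),\qquad I(\delta):=\inf\{J(x,s):0<s\le1,\ D(x,s)>\delta\}.
\]
This is the stated rate in each case. For (C), note that $D(\sqrt s\,x,s)=D(x,1)$ and that the minimum of $J(\sqrt s\,x,s)$ over $0<s\le1$ is $\frac12\log(1+\|x\|_2^2)$.

We have $g(x)\ge g(1)\min(|x|,x^2)$. So $J(x,s)\to0$ forces $\|x\|_2\to0$ and $s\to1$, and then $D(x,s)\to0$ by Lemma \ref{Dlem}(i). Thus $I(\delta)>0$. The same lemma gives $D(x_1,1)=D(1,x_1^{-2})\to d(X)$ for a single coordinate $x_1\to\infty$. This proves the finiteness assertion.

\medskip\noindent\emph{Step 1: $I$ is left continuous.}
Clearly $I(\delta-)\le I(\delta)$. Suppose that $I(\delta-)<\infty$, and choose $(x^k,s_k)$ with $D(x^k,s_k)>\delta-1/k$ and $J(x^k,s_k)\to I(\delta-)$. Then $\|x^k\|_2$ and $1/s_k$ are bounded. Fix $0<\eta<1$. By Lemma \ref{Dlem}(ii) there is $c>0$ such that, for all large $k$,
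\[
D\big(x^k/\sqrt{1-\eta},\,s_k\big)=D\big(x^k,(1-\eta)s_k\big)\ge(1+c)D(x^k,s_k)>\delta .
\]
In case (A) the first pair gives $I(\delta)\le I(\delta-)/\sqrt{1-\eta}$. In the other cases the second pair gives $I(\delta)\le I(\delta-)-\frac12\log(1-\eta)$. Now let $\eta\to0$.

\medskip\noindent\emph{Step 2: the upper bound.}
Fix $0<\ep<\delta/3$ and $0<H<I(\delta-3\ep)$. In cases (B) and (C) choose $s_0\in(0,1)$ with $\gamma(s_0)>H$. In case (A) use Lemma \ref{Dlem}(i) to choose $s_0\in(0,1)$ with $D(x,s_0)\le D(x,1)+\ep$ for all $x$. Take $\tau$ from Lemma \ref{Dlem}(iii), and put
\[
Q_k:=\sum_{i>k}\xi_i^2\one(|\xi_i|\le\tau).
\]

In cases (B) and (C) we have $\lambda\to\infty$, so $\sqrt n\,\xi_1$ converges in law to $Z$. For $0<s<1$ and $1+2t=1/s$, it follows that $E\exp\{-tn\xi_1^2\one(|\xi_1|\le\tau)\}\to\sqrt s$. Since $ts+\frac12\log s=-\gamma(s)$, Markov's inequality gives, for each fixed $k$,
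\begin{equation}\label{Q}
P(Q_k\le s)\le\exp\{-n(\gamma(s)+o(1))\}.
\end{equation}

In case (A) apply Lemma \ref{tails}(ii) with $\sqrt{s_0}$ in place of $1-\ep$. On $\Omega_0$, for large $N$, every $i$ with $|y_i|\le KN^{-1/2}$ has $|\xi_i|\le\tau$. Outside the event in that lemma we therefore have $\sqrt{Q_0}\ge s_0^{1/4}-2N^{-1/4}>\sqrt{s_0}$. By (\ref{nu}) and (\ref{Q}), in all three cases $\Omega_0\cap\{Q_0\le s_0\}$ eventually has probability at most $e^{-Hv}$.

Choose an integer $L\ge1$ with $g(L)>H$ and $Lg(\tau)>H$. By (\ref{cher}),
\[
P(\|\xi\|_\infty>L)\le2ne^{-\psi(L)},\qquad
P\big(\#\{i:|\xi_i|>\tau\}\ge L\big)\le\big(2ne^{-\psi(\tau)}\big)^L,
\]
and both bounds are eventually at most $e^{-Hv}$.

Remove these three events from $\Omega_0\cap\{\Delta>\delta\}$. On what remains, let $x\in[-L,L]^k$, $k<L$, list the coordinates of $\xi$ of modulus above $\tau$. For large $N$, (\ref{p}) and Lemma \ref{Dlem}(iii) give $D(x,Q_0)>\delta-\ep$.

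Round each $x_j$ towards zero to a point $\hat x_j$ of a fixed finite grid that contains $0$ and, in case (B), avoids $-\theta$. In case (A) put $\hat s:=1$. Otherwise obtain $\hat s$ by rounding $\min(Q_0,1)$ upwards to a fixed finite grid in $[s_0,1]$ that contains $1$. If the grids are fine enough, Lemma \ref{Dlem}(i),(ii) gives $D(\hat x,\hat s)>\delta-3\ep$, and so $J(\hat x,\hat s)>H$.

The number of possible pairs $(\hat x,\hat s)$ does not depend on $m,n$. Sum over the positions of the $k$ large coordinates, and use independence, (\ref{cher}), and (\ref{Q}) if $\hat s<1$. Each pair occurs with probability at most
\[
n^k\exp\Big\{-\sum_j\psi(\hat x_j)-v\gamma(\hat s)+o(v)\Big\},
\]
which is eventually at most $e^{-Hv}$. As $\Omega_0$ is independent of $w$ and $P(\Omega_0)\ge c$, we get $\limsup v^{-1}\log P(\Delta>\delta)\le-H$. By Step 1 we may let $H\uparrow I(\delta)$.

\medskip\noindent\emph{Step 3: the lower bound.}
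Fix $x\in\mathbb R^k$ and $0<s\le1$ with $J(x,s)<\infty$ and $D(x,s)>\delta$. By continuity we may assume that each $x_j$ is interior to $\{g<\infty\}$. By Lemma \ref{coup}(iii), the event
\[
\mathcal F_1:=\{x_j\le\xi_j\le x_j+N^{-1/2}\ \text{ for } j\le k\}
\]
has probability at least $\exp\{-v\sum_jg(x_j)+o(v)\}$. Let $\mathcal F_2$ be the event
\[
\Big|\sum_{i>k}\xi_i^2-s\Big|+\max_{i>k}|\xi_i|+N^{-1/2}\Big|\sum_{i>k}\xi_i\Big|\le\eta_n,
\]
where $\eta_n\to0$ sufficiently slowly. If $s=1$, then $P(\mathcal F_2)\to1$ by (\ref{mom}).

If $s<1$, we are in case (B) or (C), and eventually $N=n$. Tilt the law of each $\xi_i$, $i>k$, by the density proportional to $\exp(-tn\xi_i^2)$, where $1+2t=1/s$. The functions $z^je^{-tz^2}$ are bounded and continuous, so all tilted moments of $\sqrt n\,\xi_i$ converge to those of $\sqrt s\,Z$. Hence the tilted probability of $\mathcal F_2$ tends to one. Undoing the tilt gives
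\[
P(\mathcal F_2)\ge(1-o(1))\,e^{tn(s-\eta_n)}(\sqrt s+o(1))^{n-k}=\exp\{-n\gamma(s)+o(n)\}.
\]

The events $\mathcal F_1$ and $\mathcal F_2$ are independent. On their intersection, Lemma \ref{coup}(ii) shows that $\|y-\xi\|_2=o(1)$ with conditional probability at least $1/2$, uniformly in $\xi$. When this happens, (\ref{p}) and Lemma \ref{Dlem}(i),(iii) give $\Delta=D(x,s)+o(1)$, which eventually exceeds $\delta$. Thus $\liminf v^{-1}\log P(\Delta>\delta)\ge-J(x,s)$. Optimizing over $(x,s)$ completes the proof. $\square$

\subsection*{Proof of Theorem \ref{FS}}
For $0<\ep\le1/2$ take $K$ from Lemma \ref{tails}. Put $B:=\{i:|y_i|\le KN^{-1/2}\}$ and
\[
\mathcal E:=\Big\{\|y\|_2\le K,\ \sum_{i\in B}y_i^2\ge1-\ep\Big\}.
\]
By Lemma \ref{tails} and (\ref{nu}), with constants depending only on $\ep$,
\begin{equation}\label{E}
P(\mathcal E^c)\le Ce^{-c\psi(1)}.
\end{equation}
On $\mathcal E$ we have $|a_i|\le|y_i|/\sqrt{1-\ep}\le\sqrt2\,|y_i|$. In view of (\ref{p}), Lemmas \ref{stud} and \ref{exp} apply there with $b=1/(2K^2)$ and $\omega=2KN^{-1/2}$, provided that $\beta\|a\|_3^3\le1$.

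Now take $\ep=1/2$. We may assume that $\delta\le1$, so that $u:=(\delta/\beta)^{1/3}\le1$. Let $0<\eta\le1/2$. On $\mathcal E\cap\{\|y\|_3\le\eta u\}$ we have $\Lambda\le\beta\|a\|_3^3\le2^{3/2}\eta^3\delta\le1$. The two lemmas give
\[
\Delta\le C_1\beta N^{-1/2}+C_1\eta^3\delta
\]
with an absolute constant $C_1$. Fix $\eta$ with $C_1\eta^3\le1/2$. If $\delta\ge C\beta/\sqrt N$ and $C$ is large enough, the right side is at most $\delta$, and also $\eta u\ge KN^{-1/6}$. By (\ref{E}) and Lemma \ref{tails}(i),
\[
P(\Delta>\delta)\le Ce^{-c\psi(1)}+Ce^{-\psi(\eta u)/2}.
\]
Since $\psi(1)\ge\psi(u)$ and $\psi(\eta u)\ge\eta^2\psi(u)$, this proves (\ref{fs}). $\square$

\subsection*{Proof of Theorem \ref{MD}}
Put $u:=(\delta_n/c_r)^{1/r}$. Then $u\to0$, and $uN^{1/6}\to\infty$ because $r\ge3$. By (\ref{psi1}) and (\ref{psi3}),
\begin{equation}\label{scale}
\log n=o(\psi(u)),\qquad \psi(u)=o(\psi(1)).
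\end{equation}
Fix $0<\ep\le1/2$, and let $B$ and $\mathcal E$ be as in the preceding proof. On $\mathcal E\cap\{\|y\|_3\le2u\}$ we have $\|a\|_\infty\le\|a\|_r\le\|a\|_3=O(u)$. Consequently
\[
\Lambda\le\|a\|_r^r\,E|X|^r\one(|X|>1/\|a\|_\infty)=o(\delta_n).
\]
Also $\sum_{i\in B}|a_i|^r=O(N^{-1/2})=o(\delta_n)$. Lemmas \ref{stud} and \ref{exp} therefore give, uniformly on this event,
\begin{equation}\label{key}
\Delta=c_r\Big|\sum_ia_i^r\Big|+o(\delta_n).
\end{equation}

If $\mathcal E$ occurs and $\|y\|_3\le(1-\ep)u$, then $\|a\|_r\le\sqrt{1-\ep}\,u$. By (\ref{key}), $\Delta<\delta_n$ there for large $n$. Hence (\ref{E}), Lemma \ref{tails}(i) and (\ref{psi1}) yield
\begin{equation}\label{up}
P(\Delta>\delta_n)\le Ce^{-c\psi(1)}+Ce^{-(1-\ep)^3\psi(u)}.
\end{equation}

For the lower bound put $x:=(1+\ep)u$. Consider the event on which $x\le\xi_1\le x+N^{-1/2}$ and
\[
\Big|\sum_{i>1}\xi_i\Big|\le4,\qquad
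\sum_{i>1}\xi_i^4\le\frac{16}N,\qquad
\Big|\sum_{i>1}\xi_i^2-1\Big|\le N^{-1/4}.
\]
By (\ref{mom}), the three displayed conditions eventually hold with probability at least $1/2$. By the Cauchy--Schwarz inequality they imply $\sum_{i>1}|\xi_i|^3=O(N^{-1/2})$. Given such a $\xi$, Lemma \ref{coup}(ii) gives $\|y-\xi\|_2\le CN^{-1/4}$ with probability at least $1/2$. By Lemma \ref{coup}(iii), there is thus an event of probability at least $cN^{-1/2}e^{-\psi((1+2\ep)u)}$ on which, uniformly,
\[
\|y\|_2\to1,\qquad y_1\sim x,\qquad \|(y_2,\ldots,y_n)\|_3=O(N^{-1/6})=o(u).
\]
On its intersection with $\mathcal E$, (\ref{key}) gives $\Delta\sim(1+\ep)^r\delta_n$. So, for large $n$,
\begin{equation}\label{low}
P(\Delta>\delta_n)\ge cN^{-1/2}e^{-(1+2\ep)^2\psi(u)}-Ce^{-c\psi(1)}.
\end{equation}
The theorem follows from (\ref{scale}), (\ref{up}) and (\ref{low}) on letting $\ep\to0$. $\square$

\subsection*{Proof of Corollary \ref{as}}
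Every subsequence has a further subsequence that falls under one of the cases of Theorem \ref{LD}. The rates are positive and $\log n=o(v)$, so $\log P(\Delta>\delta)/\log n\to-\infty$ for each $\delta>0$. If $\beta<\infty$, the same holds for $\delta=C\beta/\sqrt N$, by Theorem \ref{FS} and (\ref{psi3}). Both claims now follow from the Borel--Cantelli lemma. $\square$

\section{Appendix 1}
\subsection*{Proof of Lemma \ref{coup}}
The vectors $w$ and $\pi$ differ by the counts of $\ell:=|M-m|=\sqrt m\,|\Sigma|$ draws. Thus $m\|y-\xi\|_2^2$ equals $\ell$ plus the number of ordered pairs of distinct draws among these that take the same value.

(i) Let $\Omega_0:=\{m\le M\le m+\sqrt m,\ \|y-\xi\|_2\le2N^{-1/4}\}$. This event depends only on $M$ and the draws after the $m$th. Its first condition has probability bounded away from zero. Given such an $M$, the mean of $\|y-\xi\|_2^2$ is at most $(\ell+\ell^2/n)/m\le2N^{-1/2}$. So the second condition holds with conditional probability at least $1/2$.

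(ii) Condition on $\xi$. If $M<m$, two of the $\ell$ draws agree with probability $1/n$. If $M>m$, by exchangeability they agree with probability
\[
\frac{\sum_i\pi_i(\pi_i-1)}{M(M-1)}\le\frac{\sum_i\pi_i^2}{m^2}\le\frac2n+\frac{2\|\xi\|_2^2}m .
\]
In both cases the probability is at most $2(1+\|\xi\|_2^2)/N$, which gives the claim.

(iii) The corresponding values $j$ of $\pi_1$ are the integers in a closed interval of length $\sqrt{m/N}\ge1$ inside $(0,(L+2)m]$. There are at least $\frac12\sqrt{m/N}$ of them. Since $j!\le e\sqrt j\,(j/e)^j$, each has probability at least $(e\sqrt j)^{-1}\exp\{-\psi((j-\lambda)/\sqrt m)\}$. Summing over $j$ proves the bound. $\square$

\subsection*{Proof of Lemma \ref{tails}}
Constants here depend only on $\ep$. Both assertions persist when $K$ is increased.

(i) Put $\eta:=\ep/4$ and $k:=\lceil2/\eta\rceil$. Let $\tilde\xi_i:=0$ if $\lambda<1$ and $\pi_i\le k$, and let $\tilde\xi_i:=\xi_i$ otherwise. The deleted coordinates have modulus at most $k/\sqrt m$, and $\|\xi\|_1\le3\sqrt m$ on $\Omega_0$. Hence $\|\xi-\tilde\xi\|_q^q\le3k^{q-1}N^{1-q/2}$ there, and
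\begin{equation}\label{del}
\|y-\tilde\xi\|_q\le CN^{1/q-1/2}\qquad\text{on }\Omega_0 .
\end{equation}
If $\lambda<1$ and $\pi_i>k$, then $\psi(\xi_i)\ge\pi_i\log(\pi_i/(e\lambda))\ge k\log(1/\lambda)$. So, for every $\lambda$, $\tilde\xi_i\ne0$ implies $e^{-\eta\psi(\xi_i)/2}\le N/n$. By (\ref{cher}), $P(\psi(\xi_i)\ge z)\le2e^{-z}$. Together with (\ref{psi2}) this gives
\[
E|\tilde\xi_i|^qe^{(1-\eta)\psi(\xi_i)}
\le\frac{N^{1-q/2}}n\,E(1+2\psi(\xi_i))^qe^{(1-\eta/2)\psi(\xi_i)}
\le\frac{CN^{1-q/2}}n .
\]
For $z>0$ let $\Xi_i:=(1-\eta)\psi(z)\min(|\tilde\xi_i/z|^q,1)$. By (\ref{psi1}), $\Xi_i\le(1-\eta)\psi(\xi_i)$, and so
\[
Ee^{\Xi_i}\le1+E\,\Xi_ie^{\Xi_i}\le1+C\psi(z)z^{-q}N^{1-q/2}/n .
\]
If $\|\tilde\xi\|_q>z$, then $\sum_i\Xi_i\ge(1-\eta)\psi(z)$. Therefore
\[
P(\|\tilde\xi\|_q>z)\le\exp\big\{-\psi(z)\big(1-\eta-Cz^{-q}N^{1-q/2}\big)\big\}.
\]
Take $z=(1-\eta)u$ and $K$ large. By (\ref{del}) and (\ref{psi1}),
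\[
P(\Omega_0)P(\|y\|_q>u)\le P(\|\tilde\xi\|_q>z)\le e^{-(1-2\eta)(1-\eta)^2\psi(u)}\le e^{-(1-\ep)\psi(u)} .
\]

(ii) Suppose first that $\lambda\le\lambda_0$, for a small $\lambda_0=\lambda_0(\ep)<1$. Then $N=m$ and $\nu=m\log(e/\lambda)$. Each of the $m$ draws repeats an earlier value with conditional probability at most $\lambda$. So at least $\ep m/4$ repeats occur with probability at most $2^m\lambda^{\ep m/4}\le e^{-\ep\nu/8}$. If there are fewer, at least $(1-\ep/2)m$ indices have $w_i=1$. These satisfy $|y_i|\le N^{-1/2}$ and contribute at least $(1-\ep/2)(1-\lambda_0)^2\ge1-\ep$ to the sum.

Now let $\lambda>\lambda_0$, so that $\lambda_0n\le N\le n$. Put $\tau:=4(\ep N)^{-1/2}$. By (\ref{mom}), $Q:=\sum_i\xi_i^2\one(|\xi_i|\le\tau)$ has mean at least $1-\ep/4$. Hoeffding's inequality gives $P(Q<1-\ep/2)\le e^{-cn}$. The function $\min\{|x|,(2\tau-|x|)_+\}$ is $1$-Lipschitz and lies between $|x|\one(|x|\le\tau)$ and $|x|\one(|x|\le2\tau)$. Hence, on $\Omega_0$,
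\[
\Big(\sum_iy_i^2\one(|y_i|\le2\tau)\Big)^{1/2}\ge\sqrt Q-2N^{-1/4}.
\]
Since $\Omega_0$ is independent of $w$ and $\nu\le n$, the claim follows for $n\ge n_0(\ep)$. Enlarging $C$ covers the remaining $n$. $\square$

\section{Appendix 2}
\subsection*{Proof of Lemma \ref{Dlem}}
As $\Phi$ is $1$-Lipschitz, any two random variables on one space satisfy
\begin{equation}\label{levy}
|d(V)-d(V')|\le\eta+P(|V-V'|>\eta),\qquad\eta>0 .
\end{equation}

(i) By (\ref{levy}) and Chebyshev's inequality, $|d(V)-d(V')|\le2\{E(V-V')^2\}^{1/3}$. Apply this together with the inequality $\|z/\|z\|_2-z'/\|z'\|_2\|_2\le2\|z-z'\|_2/\|z\|_2$ for the two coefficient vectors in (\ref{D}).

(ii) Let $V$ be the normalized variable in (\ref{D}) for $(x,s')$, and put $f(t):=P(V\le t)-\Phi(t)$. Let $\alpha^2:=(s-s')/(\|x\|_2^2+s)$. The variable for $(x,s)$ has the law of $\sqrt{1-\alpha^2}\,V+\alpha Z'$, with $Z'$ an independent standard normal variable. Hence
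\[
D(x,s)=\sup_t\Big|Ef\Big(\frac{t-\alpha Z'}{\sqrt{1-\alpha^2}}\Big)\Big|\le\sup_t|f(t)|=D(x,s') .
\]
By Chebyshev's inequality $|f(t)|\le t^{-2}$, so $|f(t)|\le d_0/2$ for $|t|\ge L:=\sqrt{2/d_0}$. The argument of $f$ above lies in this region with probability at least $P(|\alpha Z'|\ge L)=2(1-\Phi(L/\alpha))$. Thus $D(x,s)\le d_0\Phi(L/\alpha)$.

(iii) All limits here are uniform as $\tau\to0$. We have $\|p\|_2^2\le\tau$. Chebyshev's inequality, after truncation of $X^2$ at a large fixed level, shows that $S\to1$ in probability. Since $EW^2=1$, (\ref{levy}) gives $\Delta-D(y,0)\to0$. By (i), $D(y,0)-D(z,0)\to0$. By the Lindeberg--Feller theorem, the Kolmogorov distance between $\sqrt s\,Z$ and the weighted sum over the small coordinates of $z$ tends to zero. Adding an independent variable to both does not increase this distance. Hence $D(z,0)-D(x,s)\to0$. $\square$

\subsection*{Proof of Lemma \ref{stud}}
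We use two classical inequalities for a sum $Y$ of independent centered variables $\zeta_i$ with $EY^2=\varsigma^2>0$. With absolute constants, they are Rosenthal's inequality \cite{Ros},
\[
E|Y|^3\le C\Big(\varsigma^3+\sum_iE|\zeta_i|^3\Big),
\]
and the nonuniform bound of Bikelis \cite{Bik},
\begin{equation}\label{bik}
|P(Y\le z)-\Phi(z/\varsigma)|\le C(\varsigma+|z|)^{-3}\sum_iE|\zeta_i|^3,\qquad z\in\mathbb R .
\end{equation}
In this proof constants depend only on $b$. Put $\rho:=\beta\omega$. We may assume that $\rho$ is below a small constant, since otherwise the claim is trivial. It suffices to treat $t\ge0$, because $X$ can be replaced by $-X$ and $V$ has a continuous law.

\medskip\noindent\emph{Step 1: linearization.}
Let $\mathcal A_i:=\{p_iX_i^2\le1,\ |a_iX_i|\le1\}$, $q_i:=p_iX_i^2\one_{\mathcal A_i}$ and $u_i:=q_i-Eq_i$. Put $U:=\sum_iu_i$ and $\bar X:=\sum_ip_iX_i$. A subscript $A$ on a sum restricts it to the index set $A$. Note that $|u_i|\le1$ and $U_A\ge-1$.

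By the Cauchy--Schwarz inequality, $\sum p_i^{3/2}\le\omega$ and $\sum p_i|a_i|\le\omega$. It follows that $\sum P(\mathcal A_i^c)\le\rho+\Lambda$ and that $e_0:=1-\sum Eq_i$ lies in $[0,2\rho]$. Using $u_i^2\le q_i^2+(Eq_i)^2$, $q_i^2\le q_i^{3/2}$ and $q_i^2a_i^2X_i^2\le q_i|a_iX_i|$, we also get
\begin{equation}\label{m1}
\sum Eu_i^2\le\rho,\qquad \sum E|u_ia_iX_i|\le2\rho,\qquad \sum Eu_i^2a_i^2X_i^2\le2\rho .
\end{equation}
Expanding the product gives $EW_A^2U_{A'}^2\le2\rho+\rho+2(2\rho)^2$ for all index sets $A,A'$. Together with Rosenthal's inequality, this yields
\begin{equation}\label{m2}
E(1+W_A^2)U_{A'}^2\le C\rho,\qquad E|W_A|^3\le C,\qquad (E|\bar X|^3)^{1/3}\le C\rho .
\end{equation}

On $\bigcap\mathcal A_i$ we have $S^2=1+U-e_0-\bar X^2$. Since $1+z/2-z^2/2\le\sqrt{1+z}\le1+z/2$ for $z\ge-1$, on this event
\[
1+U/2-R^*\le S\le1+U/2,\qquad R^*:=U^2+|\bar X|+2\rho .
\]
Put $R:=\min(R^*,1/4)$. By (\ref{m2}), $P(R^*>1/4)\le C\rho$. So, outside an event of probability at most $C\rho+\Lambda$,
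\begin{equation}\label{sand}
1/4\le1+U/2-R\le S\le1+U/2 .
\end{equation}
If $t^3\rho>1$, Markov's inequality for $|W|^3$ and $|V|^3$ shows that both $P(W/S>t)$ and $P(V>t)$ are at most $C\rho+\Lambda$. Assume from now on that $t^3\rho\le1$.

Put $\zeta_i:=a_iX_i-tu_i/2$ and $Y:=\sum\zeta_i$. When (\ref{sand}) holds, $Y\le t-tR$ implies $W/S\le t$, which in turn implies $Y\le t$. It remains to show that
\begin{equation}\label{goal}
|P(Y\le t)-P(V\le t)|\le C\rho,\qquad P(t-tR<Y\le t)\le C\rho .
\end{equation}
By (\ref{m1}) and Rosenthal's inequality,
\begin{gather}
\sum E|\zeta_i^2-a_i^2X_i^2|\le(2t+t^2/4)\rho\le3\rho^{1/3},\label{m3}\\
\sum_{i\in B}E|\zeta_i|^3\le C(1+t)^3\rho,\qquad E|Y_A|^3\le C .\label{m4}
\end{gather}

\medskip\noindent\emph{Step 2: the first bound in (\ref{goal}).}
Let $A$ be the complement of $B$, and put $F(z):=\Phi(z/\sqrt s)$. By (\ref{m3}), $EY_B^2\in[b/2,2]$ and $|EY_B^2-s|\le C(1+t)^3\rho$. Hence (\ref{bik}) and (\ref{m4}) give
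\[
|P(Y_B\le z)-F(z)|\le C\rho\,(1+t)^3(1+|z|)^{-3}.
\]
Take $z=t-Y_A$ and use $1+t\le(1+|z|)(1+|Y_A|)$. By (\ref{m4}),
\[
|P(Y\le t)-EF(t-Y_A)|\le C\rho .
\]
Put $k(x):=tF'(t-x)$. Taylor's formula gives
\[
F(t-Y_A)=F(t-W_A)+\tfrac12U_Ak(W_A)+\tfrac18t^2U_A^2F''(z^*),
\]
where $z^*=t(1+\vartheta U_A/2)-W_A$ for some $\vartheta\in[0,1]$. The first term has mean $P(V\le t)$. As $U_A\ge-1$, we have $t\le2(|z^*|+|W_A|)$. So the last term is at most $CU_A^2(1+W_A^2)$ in modulus, and its mean is $O(\rho)$ by (\ref{m2}).

For the middle term, $|k(x)|+|k'(x)|\le C(1+|x|)$. Considering $|z|\le1$ and $|z|>1$ separately, we get $|k(x+z)-k(x)|\le C(1+|x|)|z|$ for all $x,z$. Thus, for $i\in A$, independence gives
\[
|Eu_ik(W_A)|=\big|Eu_i\{k(W_A)-k(W_A-a_iX_i)\}\big|\le CE|u_ia_iX_i| .
\]
Summing over $i$ and using (\ref{m1}) completes this step.

\medskip\noindent\emph{Step 3: the second bound in (\ref{goal}).}
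We adapt the argument of \cite{CS}. Put $\eta:=2\rho/b\le1$, $\chi(x):=|x|\min(|x|,\eta)$ and $\Theta:=\sum_{i\in B}\chi(\zeta_i)$. We have $\chi(x)\ge x^2-|x|^3/\eta$ and $|\chi(x)-\chi(z)|\le|x^2-z^2|$. By (\ref{m3}),
\[
E\Theta\ge b-\rho/\eta-3\rho^{1/3}\ge b/4,\qquad \operatorname{Var}\Theta\le2\eta^2 .
\]
Let
\[
f_R(z):=\min\{(z-t+tR+\eta)_+,\ tR+2\eta\}.
\]
This function is nondecreasing in $z$, has slope one on $[t-tR-\eta,t+\eta]$, and vanishes for $z\le3t/4-1$. It is $t$-Lipschitz in $R\in[0,1/4]$.

Define $R_i$ like $R$, but with the $i$th summands of $U$ and $\bar X$ omitted. Since $\min(x^2,1/4)$ is $1$-Lipschitz, $|R-R_i|\le|u_i|+p_i|X_i|$. By independence, $E\zeta_if_{R_i}(Y-\zeta_i)=0$. Therefore
\begin{multline}\label{stein}
\sum_{i\in B}E\zeta_i\{f_R(Y)-f_R(Y-\zeta_i)\}\\
=EY_Bf_R(Y)-\sum_{i\in B}E\zeta_i\{f_R(Y-\zeta_i)-f_{R_i}(Y-\zeta_i)\}.
\end{multline}
Each variable averaged on the left is nonnegative, and is at least $\chi(\zeta_i)$ on $\Gamma:=\{t-tR<Y\le t\}$. So the left side is at least $E\Theta\one_\Gamma\ge bP(\Gamma)/4-\sqrt2\,\eta$.

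By independence, (\ref{m1}) and Chebyshev's inequality, the modulus of the last sum in (\ref{stein}) is at most
\[
t\sum_{i\in B}E\{|\zeta_i|(|u_i|+p_i|X_i|)\}\,P(Y-\zeta_i>3t/4-1)\le\frac{Ct(1+t)\rho}{(1+t)^2}\le C\rho .
\]
Finally, $f_R(Y)>0$ implies $3t/4-1<Y\le W+t/2$, and hence $t\le4(1+|W|)$. Since also $Y_B\le W_B+t/2$, we obtain from (\ref{m2}) and H\"older's inequality that
\[
EY_Bf_R(Y)\le CE(1+|W|+|W_B|)^2(R+\eta)\le C\rho .
\]
Thus (\ref{stein}) gives $P(\Gamma)\le C\rho$. $\square$

\subsection*{Proof of Lemma \ref{exp}}
We use Lindeberg's replacement method. Let $Z_1,Z_2,\ldots$ be further independent standard normal variables. Let $F_j$ be the distribution function of $\sum_{l<j}x_lX_l+\sum_{l>j}x_lZ_l+\sqrt s\,Z$. Each derivative of $F_j$ is bounded in terms of $b$ and its order, and
\[
P(V\le t)-\Phi(t)=\sum_jE\{F_j(t-x_jX)-F_j(t-x_jZ)\}.
\]
Taylor's formula with a third order remainder proves the first claim.

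Under the assumptions of Theorem \ref{MD}, the moments of $X$ and $Z$ agree below order $r$, and $EX^r-EZ^r=\kappa_r$. So, uniformly in $t$, the $j$th term equals
\[
\frac{(-x_j)^r\kappa_r}{r!}F_j^{(r)}(t)+O\Big(|x_j|^r\big\{E|X|^r\min(1,|x_jX|)+|x_j|\big\}\Big).
\]
Let $\|x\|_\infty\to0$. By dominated convergence the remainders sum to $o(\|x\|_r^r)$. The characteristic function of $F_j$ at $z$ is bounded in modulus by $e^{-bz^2/2}$. By the Lindeberg--Feller theorem it tends to $e^{-z^2/2}$, uniformly in $j$. Fourier inversion gives $F_j^{(r)}(t)\to\Phi^{(r)}(t)$ uniformly in $j$ and $t$. Hence
\[
P(V\le t)-\Phi(t)=\frac{(-1)^r\kappa_r}{r!}\,\Phi^{(r)}(t)\sum_jx_j^r+o(\|x\|_r^r)
\]
uniformly in $t$, which proves the second claim. $\square$

\begin{thebibliography}{99}
\bibitem{BG} Bentkus, V. and G\"otze, F. (1996). The Berry--Esseen bound for Student's statistic. \emph{Ann. Probab.} \textbf{24}, 491--503.

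\bibitem{Bik} Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. \emph{Litovsk. Mat. Sb.} \textbf{6}, 323--346.

\bibitem{Bob} Bobkov, S. G. (2003). On concentration of distributions of random weighted sums. \emph{Ann. Probab.} \textbf{31}, 195--215.

\bibitem{CS} Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} \textbf{13}, 581--599.

\bibitem{CMN} Cs\"org\H{o}, M., Martsynyuk, Yu. V. and Nasari, M. M. (2012). Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089.

\bibitem{CN} Cs\"org\H{o}, M. and Nasari, M. M. (2014). Inference from small and big data sets with error rates. arXiv:1404.5671.

\bibitem{JKP} Johnston, S. G. G., Kabluchko, Z. and Prochno, J. (2022). Projections of the uniform distribution on the cube: a large deviation perspective. \emph{Studia Math.} \textbf{264}, 103--119.

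\bibitem{KP} Kabluchko, Z. and Prochno, J. (2021). Large deviations for random matrices in the orthogonal group and Stiefel manifold with applications to random projections of product distributions. arXiv:2110.12977.

\bibitem{KS} Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} \textbf{56}, 403--419.

\bibitem{Nag} Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.} \textbf{14}, 51--64.

\bibitem{Ros} Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} \textbf{8}, 273--303.
\end{thebibliography}
\end{document}
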